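# ON THE STRONG AND SEQUENTIAL DENSITY OF PROPER EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a locally convex space satisfy a weak barrelledness condition and be ordered by a closed convex cone with a bounded base. We prove that the proper efficient points of every weakly compact set, convex or not, are dense in its efficient points for the strong topology. In a dual Banach space with the topology of compact convergence, this gives norm density for weak\* compact sets; for an arbitrary base we obtain weak\* sequential density. Both conclusions can fail when properness refers to the weak\* topology. For superreflexive spaces and closed convex cones with a bounded base, we determine exactly which topologies between the weak and the norm topology give norm density for all weakly compact sets.

*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 46A20, 46B20.

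*Key words and phrases.* Proper efficient point, expansion cone, strong topology, sequential density.

Fu [1] showed that, in a locally convex space ordered by a closed convex cone with a base, every efficient point of a compact set is the limit of a net of proper efficient points. If the base is bounded, weak compactness is enough. The topology has two roles in these theorems. It measures the approximation, and it decides which points are proper, because the ordering cone, apart from its vertex, must lie in the interior of a larger cone. For convex sets the second role involves only the dual space. For nonconvex sets, a coarser topology with the same dual can leave far fewer proper points.

We ask how far the two roles can be separated. *Can the points that are proper for a coarse topology be dense for a much finer one, and can the net be replaced by a sequence?* Theorems 1–3 give positive answers: strong density for bounded bases under condition (N) below, and sequential density in dual Banach spaces with the topology of compact convergence. Theorem 4 shows what fails for coarser topologies. Theorem 5 finds the exact threshold for bounded bases in superreflexive spaces. We end with the consequences for the theorem of Arrow, Barankin, and Blackwell [2].

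We use the following notation. $E$ is a real Hausdorff locally convex space with topology $\tau$ and dual $E^*$, and "weakly" refers to $\sigma(E,E^*)$. The ordering cone $C\ne\{0\}$ is always closed and convex and has a base $B$. That is, $B$ is convex, $0\notin\operatorname{cl}(B)$ and $C=\operatorname{cone}(B)$. We fix $f\in E^*$ with $f\ge1$ on $B$, and put $C^*=\{g\in E^*:g\ge0\text{ on }C\}$.

For a convex cone $K$ and a set $A$, let
$$E(A,K)=\{v\in A:(v-K)\cap A\subset v+K\}.$$
Thus a point $x\in A$ is efficient, $x\in E(A,C)$, exactly when $A\cap(x-C)=\{x\}$. Following [1, 3, 4], $v$ is *proper efficient* if $v\in E(A,K)$ for some closed convex cone $K\ne E$ with $C\setminus\{0\}\subset\operatorname{int}(K)$. Since $\operatorname{int}(K)$ misses $-K$, we then have
$$A\cap(v-\operatorname{int}(K))=\emptyset.\tag{1}$$
The set of these points is $\operatorname{Prop}_\tau E(A,C)$.

If $U$ is a balanced convex open neighbourhood of $0$ that misses $B$, the *expansion cone* is $C_U=\operatorname{cl}(\operatorname{cone}(B+U))$. By [1, Lemma 1], $E(A,C_U)\subset\operatorname{Prop}_\tau E(A,C)$.

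Call $D\subset E^*$ *admissible* if $(t_ng_n)$ is equicontinuous whenever $g_n\in D$ and $t_n\to0$ in $\mathbb R$. Equicontinuous sets are admissible, and so are finite unions of admissible sets. An admissible set is uniformly bounded on every bounded set: if $(z_n)$ is bounded and $|g_n(z_n)|\ge n^2$, then $(g_n/n)$ is not equicontinuous.

Let $\tau^+$ be the topology of uniform convergence on admissible sets. It lies between $\tau$ and the strong topology $\beta(E,E^*)$. It equals the strong topology under the condition

**(N)** *every weak\* bounded subset of $E^*$ is admissible.*

Barrelled spaces satisfy (N). So does the dual of any complete locally convex space $X$, under every locally convex topology between the Mackey topology and the topology $\tau_c$ of uniform convergence on compact subsets of $X$. Indeed, in that case $(t_ng_n)$ is a null sequence in $X$.

For a nonempty finite set $F\subset E^*$ and $0<\theta\le1$, define the weakly continuous sublinear function
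$$\sigma_{F,\theta}(z)=\max_{g\in F}g(z)+\frac{\theta}{|F|}\sum_{g\in F}g(z).$$

**Lemma 1.** *Let $A$ be weakly compact, $\varphi:A\to\mathbb R$ weakly continuous, $y\in A$ and $\emptyset\ne M\subset E^*$. Suppose that*
$$\varphi(a)+\sup_{g\in M}g(a-y)\ge\varphi(y)\qquad(a\in A).$$
*Then for every $\eta>0$ there are a finite set $F\subset M$ and $0<\theta\le1$ such that*
$$\varphi(a)+\sigma_{F,\theta}(a-y)\ge\varphi(y)-\eta\qquad(a\in A).$$
*The hypothesis holds for $\varphi=f$, $M=C^*$ and any $y\in E(A,C)$.*

*Proof.* The relatively weakly open sets $\{a\in A:\varphi(a)+g(a-y)>\varphi(y)-\eta/2\}$, $g\in M$, cover $A$. Let $F$ index a finite subcover. Choose $\theta$ so small that the second term of $\sigma_{F,\theta}$ has modulus at most $\eta/2$ on $A-y$.

If $y\in E(A,C)$ and $a\in A\setminus\{y\}$, then $a-y\notin-C$. By separation, $\sup_{g\in C^*}g(a-y)=+\infty$. This proves the last assertion. ∎

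Our first theorem gives a uniform one-sided estimate and requires no boundedness of the base.

**Theorem 1.** *Let $A$ be weakly compact and $x\in E(A,C)$. For every admissible set $D\subset C^*$ and every $\varepsilon>0$, there are an expansion cone $C_U$ and a point $v\in E(A,C_U)$ such that*
$$g(v-x)\le\varepsilon\qquad\text{for all }g\in D.$$

*Proof.* We may suppose that $x=0$ and $0\in D$. Put $\eta=\varepsilon/4$ and $s(z)=\sup_{g\in D}g(z)$. The function $s$ is finite, nonnegative, sublinear and weakly lower semicontinuous. We construct weakly continuous functions $\varphi_n$ and points $x_n\in A$ with
$$\varphi_n(x_n)\le\min_A\varphi_n+4^{-n}\eta.\tag{2}$$

Lemma 1 gives $\sigma_0=\sigma_{F_0,\theta_0}$, with $F_0\subset C^*$, such that (2) holds for $x_0=0$ and $\varphi_0=f+\sigma_0$.

For $n\ge1$, let $x_n$ minimize $\varphi_{n-1}+2^{-n}s(\cdot-x_{n-1})$ on $A$. Comparing with the value at $x_{n-1}$ and using (2), we get
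$$s(x_n-x_{n-1})\le2^{2-n}\eta.\tag{3}$$
Minimality and the subadditivity of $s$ also give
$$\varphi_{n-1}(a)+2^{-n}s(a-x_n)\ge\varphi_{n-1}(x_n)\qquad(a\in A).$$
Lemma 1, with $M=2^{-n}D$, now provides $\sigma_n=\sigma_{F_n,\theta_n}$, with $F_n\subset D$, such that (2) holds for
$$\varphi_n=\varphi_{n-1}+2^{-n}\sigma_n(\cdot-x_n).$$

As $D$ is uniformly bounded on $A-A$, the functions $\varphi_n$ converge uniformly on $A$ to a weakly continuous function $\varphi_\infty$. Let $v\in A$ be a weak cluster point of $(x_n)$. By (2), $v$ minimizes $\varphi_\infty$. By (3), $s(x_n)\le4\eta$ for all $n$, so $s(v)\le\varepsilon$.

It remains to find $U$. Define
$$\psi=f+\sum_{n\ge0}2^{-n}\sigma_n,\qquad p(z)=\max\Big\{|f(z)|,\ \sup_{n\ge0}\,(2/3)^n\max_{g\in F_n}|g(z)|\Big\}.$$
The seminorm $p$ is continuous, because $D$ is admissible and each $F_n$ is finite. The function $\psi$ is sublinear and $|\psi|\le9p$, so it is continuous too. Subadditivity gives
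$$\psi(a-v)\ge\varphi_\infty(a)-\varphi_\infty(v)\ge0\qquad(a\in A).\tag{4}$$
Since every $F_n$ lies in $C^*$, we also have $\psi(-b)\le-1$ for $b\in B$.

Put $U=\{p<1/18\}$, which misses $B$. Suppose that $z\in C_U$ and $v-z\in A$. Choose a net $t_i(b_i+u_i)\to z$ with $t_i\ge0$, $b_i\in B$ and $u_i\in U$. Then
$$\psi(-t_i(b_i+u_i))\le-t_i/2.$$
The left side tends to $\psi(-z)$, which is nonnegative by (4). Hence $t_i\to0$.

Each $g\in G=\{f\}\cup\bigcup_nF_n$ is nonnegative on $B$ and bounded on $U$, so $g(z)\ge0$. If one of these inequalities were strict, then $\psi(-z)<0$, because all $\theta_n$ are positive. Thus $g(z)=0$ for every $g\in G$, and $p(z)=0$. For any $b\in B$ it follows that
$$-z=\lim_{t\downarrow0}t(b-z/t)\in C_U.$$
Therefore $v\in E(A,C_U)$. ∎

Finite sets $D$ already recover [1, Theorem 1], since every cluster point of the resulting net lies in $A\cap(x-C)=\{x\}$. A bounded base makes the estimate two-sided.

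**Theorem 2.** *Suppose that $B$ is bounded and $A$ is weakly compact. Then $\bigcup_UE(A,C_U)$, and hence $\operatorname{Prop}_\tau E(A,C)$, is $\tau^+$-dense in $E(A,C)$. In particular, if $E$ satisfies* (N), *then*
$$E(A,C)\subset\operatorname{cl}_{\beta(E,E^*)}\big(\operatorname{Prop}_\tau E(A,C)\big).$$

*Proof.* Let $x\in E(A,C)$, let $D$ be admissible, and let $\varepsilon>0$. Choose $m>0$ with $|g(b)|\le m$ for all $g\in D$ and $b\in B$.

The set $\{a\in A:f(a-x)\le-\varepsilon\}$ is weakly compact and misses $x-C$. So there is a finite $F\subset C^*$ with $\max_{g\in F}g(a-x)>\varepsilon$ on this set. Apply Theorem 1 to the admissible set
$$F\cup\{mf\pm g:g\in D\}\subset C^*.$$
The point $v$ so obtained satisfies $f(v-x)>-\varepsilon$, by the choice of $F$. It also satisfies $mf(v-x)+|g(v-x)|\le\varepsilon$ for $g\in D$. Hence $\sup_{g\in D}|g(v-x)|\le(m+1)\varepsilon$. ∎

In dual Banach spaces we obtain sequences for every base. Closedness of $C$ and the condition $0\notin\operatorname{cl}(B)$ refer here to $\tau$, or equivalently to the weak\* topology.

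**Theorem 3.** *Let $X$ be a Banach space, and give $E=X^*$ a locally convex topology $\tau$ between $\tau_c$ and the Mackey topology. Let $A$ be weak\* compact and $x\in E(A,C)$. Then there is a sequence $v_n\in\operatorname{Prop}_\tau E(A,C)$ such that*
$$v_n\to x\ \text{ weak}^*,\qquad\operatorname{dist}(v_n,x-C)\le1/n.$$
*If $B$ is bounded, one can arrange that $\|v_n-x\|\le1/n$.*

*Proof.* Apply Theorem 1 with $D=\{g\in C^*:\|g\|\le1\}\subset X$ and $\varepsilon=1/n$, and call the resulting point $v_n$. The convex set $-C+\{z:\|z\|\le1/n\}$ is weak\* closed. If it did not contain $v_n-x$, separation would give $g\in D$ with $g(v_n-x)>1/n$. This proves the distance estimate.

Every weak\* cluster point of $(v_n)$ belongs to $A\cap(x-C)=\{x\}$, so the sequence converges to $x$. The last assertion follows from Theorem 2. ∎

For example, let $C$ be the positive cone of $L^\infty(\mu)$, with $\mu$ $\sigma$-finite. Every efficient point $x$ of a weak\* compact set is the weak\* limit of Mackey-proper points $v_n$ with $v_n\le x+1/n$ almost everywhere.

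The weak\* topology has the same dual as $\tau_c$ and agrees with it on bounded sets. Nevertheless, it cannot replace $\tau_c$ in Theorem 3. Nor can one prescribe a rate of decay for the null sequence of functionals that defines $U$. For a positive null sequence $r=(r_k)$, let $\tau_r$ be the topology on $X^*$ generated by all seminorms
$$z\mapsto\sup_k|g_k(z)|,\qquad g_k\in X,\quad\|g_k\|\le r_k.\tag{5}$$
It lies between the weak\* topology and $\tau_c$.

**Theorem 4.** (i) *Let $\Gamma$ be uncountable. Give $E=\ell^\infty(\Gamma)\times\mathbb R$ its weak\* topology, and let $C=\{0\}\times[0,\infty)$. There is a compact set with an efficient point that is not in the closure of any set of fewer than $|\Gamma|$ proper efficient points.*

(ii) *Let $X$ be an infinite-dimensional Banach space, $C$ a ray in $X^*$, and $r$ a positive null sequence. There is a weak\* compact set with a norm-isolated efficient point that is not $\tau_r$-proper.*

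*Proof.* (i) Let $Q=[-1,1]^\Gamma$. Let $S_n$ be the closed set of those $z\in Q$ that have at most $n$ coordinates in $(-1,1)$. The set
$$A=(Q\times\{0\})\cup\bigcup_{n\ge1}(S_n\times\{-1/n\})\tag{6}$$
is compact, and $(0,0)$ is efficient.

Suppose that $(z,0)\in A$ is proper, with cone $K$. Then $H\times\{1\}\subset\operatorname{int}(K)$ for some weak\* closed subspace $H$ of finite codimension $m\ge1$. Let $w$ be an extreme point of $Q\cap(z+H)$. Any $m+1$ coordinates support a nonzero vector of $H$, so extremality forces $w\in S_m$. But then
$$(z,0)-(w,-1/m)\in\operatorname{int}(K),$$
contrary to (1).

Thus every proper point $(z,t)$ has $|z_\gamma|=1$ for all but finitely many $\gamma$. Given fewer than $|\Gamma|$ such points, there is one $\gamma$ with $|z_\gamma|=1$ for all of them. Their closure therefore misses $(0,0)$.

(ii) Write $C=\mathbb R_+e$ with $\|e\|=1$. By the Josefson–Nissenzweig theorem [5, Chapter XII], $X^*$ contains a weak\* null sequence $(w_i)$ of unit vectors. Passing to a subsequence, we may suppose that $\|w_i-w_j\|\ge\delta>0$ for $i\ne j$.

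Let $\rho=\max_kr_k$. Choose $k_n$ so that $2r_k\le n^{-2}$ for $k>k_n$. Choose $N_n$ so that, among any $N_n$ points of $[-\rho,\rho]^{nk_n}$, two are within $n^{-2}$ in the maximum norm. Put
$$S_n=\{w_i-w_j:n\le i<j<n+N_n\}.$$
Given any $n$ seminorms of the form (5), these choices provide a point of $S_n$ at which all of them are at most $n^{-2}$. Hence each $\tau_r$-neighbourhood of $0$ meets $nS_n$ for all large $n$.

The set
$$A=\{0\}\cup\bigcup_{n\ge n_0}(S_n-e/n)$$
consists of a weak\* null sequence and its limit. For large $n_0$, the points of $S_n-e/n$, $n\ge n_0$, have norm at least $\delta/2$. After increasing $n_0$, they also lie outside $\mathbb Re$, since weak\* and norm convergence agree on a line. So $0$ is efficient and norm-isolated.

If $e$ is a $\tau_r$-interior point of a convex cone $K$, then $e-nz\in\operatorname{int}(K)$ for some $n\ge n_0$ and $z\in S_n$. By (1), $0$ is not proper. ∎

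In superreflexive spaces, such as $L^p$ for $1<p<\infty$, the topologies that give norm density can be described exactly. The description does not depend on the cone.

**Theorem 5.** *Let $E$ be a superreflexive Banach space and $\tau$ a locally convex topology between the weak and the norm topology. Suppose that $B$ is bounded. The following are equivalent.*

(a) *For every weakly compact set $A$, $\operatorname{Prop}_\tau E(A,C)$ is norm dense in $E(A,C)$.*

(b) *For every norm-null sequence $(g_k)$ in $E^*$ there is a $\tau$-equicontinuous sequence $(h_k)$ with*
$$\|g_k-h_k\|\le\|g_k\|^2\qquad\text{for all }k.$$

*Proof.* For $\alpha>1$, let $(\mathrm b_\alpha)$ denote (b) with the estimate $\|g_k-h_k\|=O(\|g_k\|^\alpha)$. A second application, to $(g_k-h_k)$, shows that $(\mathrm b_\alpha)$ implies $(\mathrm b_{\alpha^2})$. We may also put $h_k=g_k$ for finitely many $k$. Hence all these conditions are equivalent to (b), and (b) is invariant under renorming.

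By Pisier's theorem [6], $E$ has an equivalent norm such that, for some $q\ge2$ and $\kappa>0$ and all $z,y\in E$,
$$\|z+y\|^q+\|z-y\|^q\ge2\|z\|^q+\kappa\|y\|^q.\tag{7}$$
It also has an equivalent norm such that, for some $1<r\le2$ and $M>0$ and all $z,y\in E$,
$$\|z+y\|^r+\|z-y\|^r\le2\|z\|^r+M\|y\|^r.\tag{8}$$
For the norm in use, put $m=\sup_{b\in B}\|b\|$. Then $\|z\|\le mf(z)$ on $C$.

(a) ⇒ (b). Use the norm in (7). Let $(g_k)$ be a null sequence. We may suppose that $0<\|g_k\|\le1$. For $n\ge0$, put
$$J_n=\{k:2^{-n-1}<\|g_k\|\le2^{-n}\},\qquad\pi_n(z)=\operatorname{dist}\Big(z,\bigcap_{k\in J_n}\ker g_k\Big).$$
Each $J_n$ is finite, so $\pi_n$ is a weakly continuous seminorm. Moreover, $|g_k|\le2^{-n}\pi_n$ for $k\in J_n$. Applying (7) to representatives of the cosets of $z+y$ and $z-y$ shows that $\pi_n$ also satisfies (7).

Choose $e\in C$ with $f(e)=1$, and define
$$\Phi(z)=c\sum_{n\ge0}2^{-n/q}\pi_n(z)^q.$$
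Here $c>0$ is so small that $(m+\|e\|)\Phi(z)\le\|z\|/2$ for $\|z\|\le2$. Since $\Phi$ is weakly continuous on bounded sets,
$$A=\{z-\Phi(z)e:z\in\ker f,\ \|z\|\le2\}$$
is weakly compact. If a point $z-\Phi(z)e$ of $A$ lies in $-C$, then $\|z\|\le(m+\|e\|)\Phi(z)$, so $z=0$. Thus $0\in E(A,C)$.

By (a), there is a proper point $z_0-\Phi(z_0)e$ with $z_0\in\ker f$ and $\|z_0\|<1$. Let $K$ be its cone, and choose a $\tau$-continuous seminorm $p$ with $e+\{p<1\}\subset\operatorname{int}(K)$. Then $de\mp y\in\operatorname{int}(K)$ whenever $d>p(y)$. Therefore (1) gives
$$\Phi(z_0\pm y)-\Phi(z_0)\le p(y)\qquad(y\in\ker f,\ \|y\|\le1).$$
Adding the two inequalities and using (7) for the seminorms $\pi_n$, we obtain
$$2^{-n/q}\pi_n(y)^q\le c_1p(y),\qquad c_1=2/(c\kappa).$$
Now use $u\le t+t^{1-q}u^q$ with $t=2^{-n/q}$ and $u=\pi_n(y)$. First for unit vectors, and then by homogeneity,
$$|g_k(y)|\le2^{-n(1+1/q)}\|y\|+c_1p(y)\qquad(y\in\ker f,\ k\in J_n).$$
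Taking $y=z-f(z)e$ yields a constant $c_2$ and a $\tau$-continuous seminorm $p'$, both independent of $k$, such that
$$|g_k(z)|\le c_2\|g_k\|^{1+1/q}\|z\|+p'(z)\qquad(z\in E).$$
By the Hahn–Banach theorem, a functional dominated by a sum of two seminorms is a sum of two functionals dominated by them separately. So there is $h_k$ with $|h_k|\le p'$ and $\|g_k-h_k\|\le c_2\|g_k\|^{1+1/q}$. This proves $(\mathrm b_{1+1/q})$.

(b) ⇒ (a). Use the norm in (8). After translation and scaling, the given efficient point is $0$ and $\operatorname{diam}A\le1$. Define $\delta$ by $\delta m(2+32M)=1/2$, and let $\eta>0$.

Lemma 1 gives a weakly continuous sublinear function $\varphi=f+\sigma_{F,\theta}$ with $\varphi\ge-\eta$ on $A$ and $\varphi\le-1$ on $-B$. Let $v$ minimize $\varphi+\delta\|\cdot\|^r$ on $A$. Then $\delta\|v\|^r\le\eta$. As $\eta$ is arbitrary, it suffices to show that $v$ is $\tau$-proper.

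Let $\ell$ be a subgradient of $\|\cdot\|^r$ at $v$. Then $\|\ell\|\le2$, and (8) gives
$$\|v+y\|^r\le\|v\|^r+\ell(y)+M\|y\|^r.$$
Thus the sublinear function $\chi=\varphi+\delta\ell$ satisfies
$$\chi(y)\ge-\delta M\|y\|^r\qquad(y\in A-v).\tag{9}$$
For $n\ge1$, the set
$$T_n=\{y\in A-v:\chi(y)\le-\delta M2^{-nr}\}$$
is weakly compact, and its points have norm at least $2^{-n}$. Choose a finite set $G_n$ of unit functionals with $\max_{g\in G_n}g>2^{-n-1}$ on $T_n$.

The functionals $2^{-n(r-1)}g$, for $n\ge1$ and $g\in G_n$, form a null sequence. Apply $(\mathrm b_\alpha)$ with $\alpha(r-1)>r$, and correct finitely many terms. This gives an equicontinuous family $(h_{n,g})$ with
$$\|h_{n,g}-2^{-n(r-1)}g\|\le2^{-nr-2}.$$
The seminorm $p=\sup_{n,g}|h_{n,g}|$ is $\tau$-continuous. It satisfies $p\le2\|\cdot\|$ on $E$ and $p\ge2^{-nr-2}$ on $T_n$.

If $y\in A-v$ and $\chi(y)<0$, take the least $n$ with $y\in T_n$. Then, using (9) when $n=1$,
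$$\chi(y)\ge-\delta M2^{-(n-1)r}\ge-16\delta Mp(y).$$
Hence $\psi=\chi+16\delta Mp$ is a $\tau$-continuous sublinear function that is nonnegative on $A-v$. By the choice of $\delta$, $\psi\le-1/2$ on $-B$.

Choose a $\tau$-continuous seminorm $p_1\ge|\psi|$ and $\varepsilon>0$ with $\varepsilon\sup_Bp_1<1/2$. The closed convex cone
$$K=\{z:\psi(-z)+\varepsilon p_1(z)\le0\}$$
contains $B$ in its $\tau$-interior and misses $-B$. If $z\in K$ and $v-z\in A$, then $\psi(-z)\ge0$, so $p_1(z)=0$ and $-z\in K$. Thus $v\in E(A,K)$. ∎

*Remark.* Condition (b) does not force all null sequences to be equicontinuous. To see this, identify $E$ and $E^*$ with $\ell^2(\mathbb N\times\mathbb N)$, and call an absolutely convex set a disk. Fix an infinite-dimensional compact disk $L$ and a sequence $(d_j)$ dense in the unit ball. Let $\{\nu_\alpha:\alpha<\mathfrak d\}\subset\mathbb N^{\mathbb N}$ be a family of least cardinality that contains a majorant of every function in $\mathbb N^{\mathbb N}$.

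We define compact disks $W_\alpha$ recursively. At stage $\alpha$, list the vectors $2^{-n}d_j$ with $j\le\nu_\alpha(n)$ as $u_k=2^{-n_k}d_{j_k}$. Consider all sums $T$ of $L$, the closed disk generated by $(u_k)$, and finitely many earlier $W_\beta$. There are fewer than $\mathfrak d$ of them. For each, $t_T(m)=\sup_{g\in T}\|g1_{\mathbb N\times[m,\infty)}\|$ decreases to $0$.

By minimality of $\mathfrak d$, there is a strictly increasing sequence $m(i)$ such that, for each $T$, $t_T(m(i))\le4^{-i}$ infinitely often. Put $w=\sum_i2^{-i}e_{m(i)}$, where $(e_k)$ is the unit basis of $\ell^2$. Then no $\xi\otimes w$ with $0\ne\xi\in\ell^2$ lies in the span of any $T$. Set
$$W_\alpha=\Big\{\sum_k\lambda_k(u_k+4^{-n_k}e_k\otimes w):\sum_k|\lambda_k|\le1\Big\}.$$

The topology of uniform convergence on finite sets and on the $W_\alpha$ satisfies $(\mathrm b_2)$, by the choice of $(d_j)$ and $(\nu_\alpha)$. Considering the largest index in a finite sum shows that the span of $\bigcup_\alpha W_\alpha$ meets the span of $L$ only in $0$. Every equicontinuous set lies in the first span plus a finite-dimensional space, so $L$ is not equicontinuous. Nor is a null sequence whose closed convex hull contains $L$.

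We finally turn to convex sets. Let $\operatorname{Ps}E(A,C)$ be the set of points of $A$ that minimize some $g\in E^*$ that is strictly positive on $C\setminus\{0\}$.

**Corollary.** *If $A$ is also convex, the approximating points in Theorems 1–3 belong to $\operatorname{Ps}E(A,C)$.*

*Proof.* By (1), $A$ can be separated from the open convex set $v-\operatorname{int}(K)$. The separating functional is positive on $\operatorname{int}(K)$ and attains its minimum over $A$ at $v$. ∎

Two examples show the limits of this form of the Arrow–Barankin–Blackwell theorem. In both, every proper point lies in $\operatorname{Ps}E(A,C)$, by the same separation argument.

*Example 1.* Condition (N) cannot be omitted, even for Mackey topologies and convex sets. Let $Y$ be an incomplete normed space, and give $E=Y^*$ the Mackey topology of the pair $(Y^*,Y)$. Take $u\notin Y$ in the completion of $Y$, and $e\in E$ with $u(e)=1$. Put $C=\mathbb R_+e$ and $A=\{z\in\ker u:\|z\|\le1\}$.

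Then $A$ is weakly compact and $0$ is efficient. A functional from $Y$ that is minimized on $A$ at a point of norm less than $1$ vanishes on $\ker u$. It is therefore a multiple of $u$, and hence zero. So every proper point has norm $1$.

*Example 2.* Condition (N) alone does not give sequences. Let $\Gamma$ be uncountable, and order the barrelled space $\mathbb R^\Gamma\times\mathbb R$ by $\{0\}\times[0,\infty)$. Define $A_0$ by formula (6), now with
$$Q=[0,1]^\Gamma,\qquad S_n=\Big\{z\in Q:\sum_\gamma(1-z_\gamma)\le n\Big\}.$$
Let $A$ be the closed convex hull of $A_0$, which is compact. By the theorems of Krein–Milman and Milman, each closed face of $A$ is the closed convex hull of its intersection with $A_0$. Applied to the face $z=0$, this shows that $(0,0)$ is efficient.

A proper point minimizes $g(z)+t$, where $g$ depends on at most $m$ coordinates for some $m\ge1$. Since $\min_{S_m}g=\min_Qg$, all minimizers in $A_0$, and hence all minimizers in $A$, lie in $S_m\times\mathbb R$. Thus each proper point has $z_\gamma\ge1/2$ for all but finitely many $\gamma$. No countable set of proper points has $(0,0)$ in its closure.

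## Concluding remarks

The closest earlier results for nonconvex sets are those of Borwein and Zhuang [7], Fu [1], Göpfert, Tammer and Zălinescu [8], and García-Castaño and Melguizo-Padial [9]. In these results the enlarged cone has interior points for a topology at least as fine as the topology of approximation. Theorem 2 removes this restriction while keeping the expansion cones of [1]. The difference matters in the dual of a nonreflexive Banach space. There, Fu's theorem gives only Mackey approximation of the efficient points of a weak\* compact set, while enlarging a bounded base by a small norm ball gives a cone with empty Mackey interior. The papers [8, 9] also treat certain unbounded sets, which we have not considered.

For convex sets in dual spaces, Phelps [10] proved the norm density of weak\* support points in the boundary. Gallagher [11] and Song [12] studied the Arrow–Barankin–Blackwell theorem with functionals from the predual. The corollary belongs to this line of work, and the contribution of the present paper is the nonconvex case. The proof of Theorem 1 borrows Ekeland's perturbation [13] and the Borwein–Preiss device of summing perturbations about moving centres [14]. The additional step is to replace each perturbation by one involving finitely many functionals, so that the sum is continuous for the coarser topology.

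Boundedness of the base cannot be dropped from Theorem 2, by the example of Daniilidis, De Bernardi and Miglierina [15] in $\ell^2$. For dual Banach spaces that are not superreflexive, Theorems 3 and 4 give a sufficient topology and a family of insufficient ones, but we have not obtained an exact criterion like that of Theorem 5.
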